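\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Robustness of Polar Codes under Channel Mismatch: A Counterexample and a Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A 2013 theorem of Alsan asserts that three conditions on the hard decision from a single channel use make the polar code and decoder designed for a symmetric channel $V$ reliable over a channel $W$ with the same symmetry. We show that the theorem is false, so it has no proof, simple or otherwise. It fails at blocklength two for channels with four outputs, and it fails for some $W$ whenever $V$ is not equivalent to a binary symmetric channel with erasures. We then give a short proof of its Bhattacharyya bound under different hypotheses, namely two moment inequalities for the mismatched likelihood ratio. For binary symmetric channels with crossover probabilities $\epsilon_W$ and $0<\epsilon_V<1/2$, these hold when $\epsilon_W/(1-\epsilon_W)\le(\epsilon_V/(1-\epsilon_V))^3$. The other pairs with $\epsilon_W<\epsilon_V$ are left undecided.
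\end{abstract}

\begin{IEEEkeywords}
Polar codes, mismatched decoding, successive cancellation, counterexample.
\end{IEEEkeywords}

\section{Introduction}
Ar{\i}kan's polar codes~\cite{Arikan} reach the symmetric capacity $I(W)$ of every binary-input discrete memoryless channel (B-DMC) $W$ at low complexity. They are built from one operation, which turns two copies of $W$ into the channels
\begin{align}
W^-(y_1y_2|u_1)&=\tfrac12\sum_{u_2}W(y_1|u_1\oplus u_2)W(y_2|u_2),\label{eq:minus}\\
W^+(y_1y_2u_1|u_2)&=\tfrac12 W(y_1|u_1\oplus u_2)W(y_2|u_2).\label{eq:plus}
\end{align}
Starting from $W_1^{(1)}=W$, the rules $W_{2N}^{(2i-1)}=(W_N^{(i)})^-$ and $W_{2N}^{(2i)}=(W_N^{(i)})^+$ produce $N=2^n$ synthetic channels. Data are placed on a set $\mathcal A$ of reliable indices, the information set. A successive cancellation decoder (SCD) recovers them one at a time from likelihood ratios.

The channel therefore enters the design twice, through $\mathcal A$ and through the likelihood ratios. The first dependence can be handled by comparing channels. For instance, indices that are good for a binary erasure channel (BEC) are good for every channel with a smaller Bhattacharyya parameter~\cite{Arikan}. Such a comparison presumes that the decoder knows the true channel.

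Alsan~\cite{Alsan} studied the case in which both $\mathcal A$ and the likelihood ratios are computed from a design channel $V$, while transmission takes place over $W$. The main theorem of that paper, restated below as Claim~\ref{claim}, bounds the resulting error probabilities by parameters of $V$ alone. Robustness over binary symmetric channels (BSCs) is deduced from it.

That theorem cannot be proved at full strength, because it is false. We give an explicit counterexample (Theorem~\ref{thm:counter}). We also show that every symmetric $V$ other than a BSC with erasures has one (Theorem~\ref{thm:general}). On the positive side, we replace the hypotheses by two moment inequalities (Theorem~\ref{thm:repair}). These give the first conclusion of the claim at every blocklength and index. With a margin in one of the inequalities, they also give the second conclusion for long codes at any fixed rate below $I(V)$. They cover only part of the BSC range claimed in~\cite{Alsan}. No result of~\cite{Alsan} is used in the proofs.

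Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:results} states and proves the results. Section~\ref{sec:disc} locates the error in~\cite{Alsan} and discusses BSCs and earlier work.

\section{Preliminaries}\label{sec:prelim}
Let $W$ and $V$ be B-DMCs with a common finite output alphabet. We call $(W,V)$ a \emph{symmetric pair} if one involution $\pi$ of the outputs satisfies
\[
W(y|1)=W(\pi y|0),\qquad V(y|1)=V(\pi y|0),
\]
and if $V(y|0)>0$ whenever $W(y|0)>0$. The last requirement keeps the likelihood ratio finite. Our counterexamples satisfy it.

We write $\Prob_W$ and $\E_W$ when $y$ is drawn from $W(\cdot|0)$, and similarly for $V$. The likelihood ratio and the soft bit are always those of the design channel:
\[
L=L(y)=\frac{V(y|1)}{V(y|0)},\qquad \Delta=\frac{1-L}{1+L}.
\]
Put $\mathbf H(L)=\mathbf 1\{L>1\}+\frac12\mathbf 1\{L=1\}$, and define
\begin{align*}
Pe(W,V)&=\E_W[\mathbf H(L)],\\
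S(W,V)&=\E_W[1-\Delta]=\E_W\Big[\frac{2L}{1+L}\Big],\\
Z(V)&=\E_V[\sqrt L]=\sum_y\sqrt{V(y|0)V(y|1)}.
\end{align*}
Thus $Pe(W,V)$ is the error probability over $W$ of the maximum likelihood rule for $V$, with ties broken by a fair coin, and $Z(V)$ is the Bhattacharyya parameter. We abbreviate $Pe(V,V)$ and $S(V,V)$ to $Pe(V)$ and $S(V)$. Indices refer to the synthetic channels. In particular,
\[
Pe_N^{(i)}(W,V)=Pe\big(W_N^{(i)},V_N^{(i)}\big)
\]
is the quantity studied in~\cite{Alsan}: the probability that the mismatched SCD errs at stage $i$ when it is given the correct earlier bits.

The following recursion is standard~\cite{Arikan}. We verify its mismatched form in the Appendix.

\begin{proposition}\label{prop:rec}
If $(W,V)$ is a symmetric pair, then so are $(W^-,V^-)$ and $(W^+,V^+)$. Under $W^\pm(\cdot|0)$, the likelihood ratio of $V^\pm$ is distributed as
\begin{equation}\label{eq:rec}
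L^-=\frac{L_1+L_2}{1+L_1L_2},\qquad L^+=L_1L_2,
\end{equation}
where $L_1,L_2$ are independent copies of $L$ under $\Prob_W$.
\end{proposition}

For the soft bits, which lie in $(-1,1]$, this becomes
\begin{equation}\label{eq:soft}
\Delta^-=\Delta_1\Delta_2,\qquad
1-\Delta^+=\frac{(1-\Delta_1)(1-\Delta_2)}{1+\Delta_1\Delta_2}.
\end{equation}

\subsubsection*{The Information Set}
At rate $R$, the set $\mathcal A$ consists of the $\lfloor NR\rfloor$ indices with the smallest $Z_N^{(i)}(V)$. We need two facts about it. First, $Z(V^+)=Z(V)^2$ and $Z(V^-)\ge Z(V)$ \cite[Prop.~5]{Arikan}. Hence $Z_N^{(N)}(V)=Z(V)^N$, while $Z_N^{(i)}(V)\ge Z(V)^{N/2}$ for $i<N$. So if $0<Z(V)<1$, every nonempty $\mathcal A$ contains the index $N$. Second, for fixed $R<I(V)$ we have $\max_{i\in\mathcal A}Z_N^{(i)}(V)\to0$ as $N\to\infty$ \cite[Thm.~2]{Arikan}.

\section{Results}\label{sec:results}
We begin with the statement in question.

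\begin{claim}[Theorem 1 of \cite{Alsan}]\label{claim}
Suppose that one permutation symmetrizes both $W$ and $V$, and that
\begin{enumerate}
\item[(i)] $\Prob_V[L\le1]\ge\Prob_V[L\ge1]$,
\item[(ii)] $\Prob_W[L\ge1]\le\Prob_V[L\ge1]$,
\item[(iii)] $\Prob_W[L\le1]\ge\Prob_V[L\le1]$.
\end{enumerate}
Then, for every $N=2^n\ge2$,
\begin{align}
Pe_N^{(i)}(W,V)&\le Z_N^{(i)}(V)&&\text{for all }i,\label{eq:c1}\\
Pe_N^{(i)}(W,V)&\le Pe_N^{(i)}(V)&&\text{for all }i\in\mathcal A.\label{eq:c2}
\end{align}
\end{claim}

These hypotheses limit how often the likelihood ratio points to the wrong input, but not how strongly it does so. The counterexample makes the correct indications weak and the wrong ones strong.

\begin{theorem}\label{thm:counter}
On the outputs $\{1,2,3,4\}$, with $\pi y=5-y$, let $(W,V)$ be the symmetric pair given by
\begin{align*}
V(\cdot|0)&=(0.80,\ 0.10,\ 0.09,\ 0.01),\\
W(\cdot|0)&=(0,\ 0.90,\ 0,\ 0.10).
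\end{align*}
Then (i)--(iii) hold, but the inequalities in \eqref{eq:c1} and \eqref{eq:c2} both fail for $N=i=2$. Moreover, at every fixed rate $0<R\le1$ and for any frozen bits, the block error probability over $W$ of the code and SCD designed for $V$ tends to $1$ as $N\to\infty$.
\end{theorem}

\begin{IEEEproof}
The values of $L$ are $(\frac1{80},\frac9{10},\frac{10}9,80)$. Under either channel, $L<1$ with probability $0.9$ and $L>1$ with probability $0.1$. This gives (i)--(iii).

Under $W$, the ratio $L$ equals $0.9$ or $80$. So $L_1L_2>1$ unless both factors equal $0.9$, and
\[
Pe_2^{(2)}(W,V)=1-0.9^2=0.19 .
\]
On the other hand, $Z(V)=2\sqrt{0.008}+2\sqrt{0.009}<0.4$. Since $\mathbf H(L)\le\sqrt L$,
\[
Pe_2^{(2)}(V)\le Z_2^{(2)}(V)=Z(V)^2<0.16 .
\]

Next, $\E_W[\ln L]=\frac1{10}\ln(80\cdot0.9^9)>0$. By the law of large numbers,
\[
Pe_N^{(N)}(W,V)=\E_W[\mathbf H(L_1\cdots L_N)]\to1 .
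\]
The index $N$ belongs to $\mathcal A$ as soon as $NR\ge1$. When the earlier bits are correct, stage $N$ compares the transmitted codeword with its complement. By symmetry this comparison fails with probability $Pe_N^{(N)}(W,V)$, whatever the codeword. The block is decoded correctly only if the comparison succeeds.
\end{IEEEproof}

We now give hypotheses that take the size of $L$ into account.

\begin{theorem}\label{thm:repair}
Let $(W,V)$ be a symmetric pair and let $\gamma\ge1$. Suppose that
\begin{enumerate}
\item[(a)] $\E_W[L^2]\le\E_W[L]$,
\item[(b)] $S(W,V)\le S(V)^\gamma$.
\end{enumerate}
Then, for every $N=2^n$ and every $i$,
\[
Pe_N^{(i)}(W,V)\le Z_N^{(i)}(V)^\gamma\le Z_N^{(i)}(V).
\]
If $\gamma>1$, then also $Pe_N^{(i)}(W,V)\le Pe_N^{(i)}(V)$ whenever $Z_N^{(i)}(V)^{\gamma-1}\le1/4$. In that case \eqref{eq:c2} holds for each fixed $R<I(V)$ and all large $N$.
\end{theorem}

With $\gamma=1$, condition (b) is condition (ii) with $\mathbf 1\{L\ge1\}$ replaced by $2L/(1+L)$. If $S(W,V)<S(V)<1$, it holds for some $\gamma>1$. The proof of Theorem~\ref{thm:repair} rests on an elementary lemma, proved in the Appendix, and on a one-step statement.

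\begin{lemma}\label{lem:S}
Every symmetric pair satisfies
\begin{gather*}
Pe(W,V)\le S(W,V),\qquad S(V)\le Z(V)\le1,\\
S(V)\le4Pe(V),\qquad \E_V[\Delta(1-\Delta)]=0 .
\end{gather*}
\end{lemma}

\begin{theorem}\label{thm:step}
If a symmetric pair $(W,V)$ satisfies (a) and (b) for some $\gamma\ge1$, then so do $(W^-,V^-)$ and $(W^+,V^+)$, with the same $\gamma$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:repair}]
By Theorem~\ref{thm:step} and induction, every synthetic pair satisfies (b). Lemma~\ref{lem:S} then gives
\begin{equation}\label{eq:chain}
Pe_N^{(i)}(W,V)\le S_N^{(i)}(W,V)\le S_N^{(i)}(V)^\gamma .
\end{equation}
By the same lemma, the right side is at most $Z_N^{(i)}(V)^\gamma$, and also at most $4Z_N^{(i)}(V)^{\gamma-1}Pe_N^{(i)}(V)$. The last assertion follows from $\max_{i\in\mathcal A}Z_N^{(i)}(V)\to0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:step}}
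We write condition (a) in two further ways, one for each transformation.

\begin{proposition}\label{prop:id}
For $L\ge0$, put $r(L)=\Delta^2(1+L)(1+L/2)$. Then
\begin{align}
L-L^2&=2\Delta-2r(L),\label{eq:id1}\\
L-L^2&=2\Delta(1-\Delta)-L\Delta^2(3+L).\label{eq:id2}
\end{align}
Also, for $c,L_1,L_2\ge0$,
\begin{equation}\label{eq:sub}
1+cL^-\le(1+cL_1)(1+cL_2).
\end{equation}
\end{proposition}

\begin{IEEEproof}
The right sides of \eqref{eq:id1} and \eqref{eq:id2} are, respectively,
\begin{gather*}
\Delta\,[2-(1-L)(2+L)],\\
\frac{L\Delta}{1+L}\,[4-(1-L)(3+L)].
\end{gather*}
Both equal $\Delta L(1+L)=L-L^2$. Inequality \eqref{eq:sub} follows from $L^-\le L_1+L_2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:step}]
Unmarked expectations are taken under $W$. Let $s=S(V)\in[0,1]$.

\smallskip\noindent a$^+$) By independence,
\[
\E[(L^+)^2]=\E[L^2]^2\le\E[L]^2=\E[L^+].
\]

\noindent a$^-$) By \eqref{eq:id1}, condition (a) is equivalent to $\E[r(L)]\le\E[\Delta]$. By \eqref{eq:soft}, and by \eqref{eq:sub} with $c=1$ and $c=1/2$, we have $r(L^-)\le r(L_1)r(L_2)$. Since $r\ge0$,
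\[
\E[r(L^-)]\le\E[r(L)]^2\le\E[\Delta]^2=\E[\Delta^-].
\]

\noindent b$^-$) By \eqref{eq:soft}, the minus transformation maps $S$ to $S(2-S)$, for the matched and the mismatched pair alike. This map is increasing on $[0,1]$, and convexity gives $s^\gamma+(2-s)^\gamma\ge2$. Hence
\[
S(W^-,V^-)\le s^\gamma(2-s^\gamma)\le s^\gamma(2-s)^\gamma=S(V^-)^\gamma .
\]

\noindent b$^+$) For $x=\Delta_1\Delta_2=\Delta^-$ we have
\[
\frac1{1+x}=1-x+\frac{x^2}{1+x}=1-x+\frac{1+L^-}2\,x^2 .
\]
Inserting this in \eqref{eq:soft} gives, for any symmetric pair,
\begin{multline}\label{eq:key}
S(W^+,V^+)=S(W,V)^2-\E[\Delta(1-\Delta)]^2\\
+\tfrac12\E\big[(1+L^-)\,\Delta_1^2(1-\Delta_1)\,\Delta_2^2(1-\Delta_2)\big].
\end{multline}
For the pair $(V,V)$, the second term vanishes by Lemma~\ref{lem:S} and the third is nonnegative. Thus $S(V^+)\ge s^2$.

For the pair $(W,V)$, let $m=\E[L\Delta^2]\ge0$. By \eqref{eq:sub} and $(1+L)(1-\Delta)=2L$, the third term is at most $2m^2$. By (a) and \eqref{eq:id2}, $\E[\Delta(1-\Delta)]\ge\frac32m$, so the second term is at most $-\frac94m^2$. Therefore
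\[
S(W^+,V^+)\le S(W,V)^2\le s^{2\gamma}\le S(V^+)^\gamma ,
\]
which is (b) for the plus pair.
\end{IEEEproof}

We return to Claim~\ref{claim}. Its failure does not depend on the numbers in Theorem~\ref{thm:counter}, nor on the mismatch being large.

\begin{theorem}\label{thm:general}
Let $V$ be a symmetric B-DMC whose likelihood ratio takes at least two values in $[0,1)$. Then there are channels $W$ arbitrarily close to $V$ such that $(W,V)$ is a symmetric pair satisfying (i)--(iii), and
\[
Pe_N^{(N)}(W,V)\big/Z_N^{(N)}(V)\to\infty .
\]
In particular, at any fixed positive rate, both \eqref{eq:c1} and \eqref{eq:c2} fail for all large $N$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:general}}
We weaken some of the correct indications, and then apply the usual change of measure from Cram\'er's large deviation lower bound.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Choose outputs with $L(y_1)<L(y_2)<1$. Obtain $W(\cdot|0)$ from $V(\cdot|0)$ by moving mass $\eta\in(0,V(y_1|0))$ from $y_1$ to $y_2$, and set $W(y|1)=W(\pi y|0)$. Conditions (ii) and (iii) hold with equality. Condition (i) holds for every symmetric $V$, since
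\[
\Prob_V[L>1]=\sum_{y:\,L(y)<1}V(y|1)\le\Prob_V[L<1].
\]

Write $Z=Z(V)$. As $0<L(y_2)<1$, we have $0<Z<1$. The probability distribution $Q(y)=\sqrt{V(y|0)V(y|1)}/Z$ is invariant under $\pi$. On its support, $\ln L$ is finite and changes sign under $\pi$. So $\ln L$ is symmetric about $0$ under $Q$. On that support, define
\[
\xi(y)=\ln\frac{W(y|0)}{Z\,Q(y)}=\ln\frac{W(y|0)}{V(y|0)}-\frac12\ln L(y).
\]
Its mean under $Q$ is
\begin{multline*}
\mu(\eta)=Q(y_1)\ln\Big(1-\frac\eta{V(y_1|0)}\Big)\\
+Q(y_2)\ln\Big(1+\frac\eta{V(y_2|0)}\Big).
\end{multline*}
Here $\mu(0)=0$ and $\mu'(0)=(\sqrt{L(y_2)}-\sqrt{L(y_1)})/Z>0$. Hence $\mu=\mu(\eta)>0$ for all small $\eta>0$. Fix such an $\eta$.

Let $Y_1,\dots,Y_N$ be independent with law $Q$. Put $H_N=\mathbf H(\prod_jL(Y_j))$ and $\Xi_N=\sum_j\xi(Y_j)$. The symmetry of $\ln L$ gives $\E_Q[H_N]=1/2$. Discarding the outputs outside the support of $Q$, we obtain
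\begin{align*}
Pe_N^{(N)}(W,V)&\ge Z^N\,\E_Q\big[H_Ne^{\Xi_N}\big]\\
&\ge Z^Ne^{\mu N/2}\big(\tfrac12-\Prob_Q[\Xi_N<\mu N/2]\big).
\end{align*}
The last probability tends to $0$ by the law of large numbers. Finally, $Pe_N^{(N)}(V)\le Z_N^{(N)}(V)=Z^N$, and $N\in\mathcal A$ once $NR\ge1$.
\end{IEEEproof}

\section{Discussions}\label{sec:disc}
The argument of~\cite{Alsan} breaks at its Theorem~2, which asserts that both transformations preserve (i)--(iii). The sum defined in Eq.~(28) of that paper is treated as a function of the indicator $\mathbf 1\{L_1\ge1\}$, whereas it depends on the value of $L_1$. The pair in Theorem~\ref{thm:counter} loses (ii) after one plus transformation.

The preservation statement fails for BSCs too. The index $i=5$ at $N=8$ is reached by one plus and then two minus transformations. Its soft bit is thus a product of four independent copies of $\Delta^+$. Let the true crossover probability be $\epsilon$, and let the decoder use any $\epsilon_V\in(0,1/2)$. Each copy is positive with probability $p=(1-\epsilon)^2$, negative with probability $q=\epsilon^2$, and zero otherwise. So the likelihood ratio exceeds $1$ with probability $4pq(p^2+q^2)$. This is above $0.043$ for $\epsilon=0.3$ and below $0.036$ for $\epsilon=0.4$. Hence (iii) is lost when $\epsilon_W=0.3$ and $\epsilon_V=0.4$. For BSCs this refutes the induction, though not its conclusion.

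By Theorem~\ref{thm:general}, Claim~\ref{claim} can hold for a given $V$ and all admissible $W$ only if the values of $L$ lie in $\{\lambda,1,1/\lambda\}$ for some $\lambda\in[0,1)$. Such a $V$ is equivalent to a BSC with erasures, where the erasure probability may be zero. There are two cases.

If $\lambda=0$, then $V$ is a BEC and the claim is true. Indeed, (iii) forces $L\in\{0,1\}$ under $W$. Then (a) is an equality, and (b) with $\gamma=1$ is (ii). The recursion \eqref{eq:rec} keeps $L$ in $\{0,1\}$, so $Pe=S/2$ for all the synthetic pairs, matched or not. Both conclusions now follow from the second inequality in \eqref{eq:chain}.

If $0<\lambda<1$, then (ii) and (iii) say that $L$ is stochastically smaller under $W$ than under $V$. This gives (b) with $\gamma=1$. Condition (a) reads $\Prob_W[L>1]\le\lambda^3\,\Prob_W[L<1]$, so this one extra assumption restores \eqref{eq:c1}. For BSCs with $0<\epsilon_V<1/2$ it becomes
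\begin{equation}\label{eq:bsc}
\frac{\epsilon_W}{1-\epsilon_W}\le\Big(\frac{\epsilon_V}{1-\epsilon_V}\Big)^3 .
\end{equation}
In this range $S(W,V)<S(V)<1$, so both parts of Theorem~\ref{thm:repair} apply. For example, a design for $\epsilon_V=1/3$ covers every $\epsilon_W\le1/9$.

Condition (a) is a real restriction: by \eqref{eq:id2} and Lemma~\ref{lem:S}, even the matched pair $(V,V)$ satisfies it only when $V$ is a BEC. For BSCs with $\epsilon_W<\epsilon_V$ outside \eqref{eq:bsc}, and for their counterparts with erasures, we have neither a proof nor a counterexample. In particular, we do not establish the assertion of~\cite{Alsan} that the design for the worst BSC of a family achieves its compound capacity.

The closest earlier example is in the proof of \cite[Thm.~3]{Alsan}. It shows that the plus transformation can destroy the inequality $Pe(W,V)\le Pe(V)$, but that pair violates (iii) and so does not contradict Claim~\ref{claim}. Alsan's later coding theorems for the mismatched SCD~\cite{AlsanUniv,AlsanCap} let the information set depend on $W$ as well as $V$. The thesis~\cite{Thesis} obtains robustness over BSCs for an approximate decoder. It also has a section on the insufficiency of degradation (8.4.1) and one that poses universality over BSCs as a question (8.4.3). We know these two sections only by their titles. The channel $W$ of Theorem~\ref{thm:counter} is noiseless, so that example also shows that degradation does not suffice; we claim no priority for this observation.

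Several ingredients of Theorem~\ref{thm:repair} are known. Moments of soft bits are a standard tool in information combining~\cite{Jiang}. The quantity $1-S(V)=\E_V[\Delta^2]$ is the $\chi^2$-information of $V$, and the matched inequality $S(V^+)\ge S(V)^2$, reproved above, is an instance of the information-percolation bound of Abbe and Boix~\cite{AB}; see also Polyanskiy and Wu~\cite{PW}. Carrying a power $\gamma$ through the polar recursion follows Mondelli, Hassani and Urbanke \cite[Sec.~V]{MHU}. What we add is the invariance of (a), and the fact that under (a) the mismatched parameter obeys the opposite inequality $S(W^+,V^+)\le S(W,V)^2$.

\section{Appendix}
It remains to verify Proposition~\ref{prop:rec} and Lemma~\ref{lem:S}.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:rec}]
By \eqref{eq:minus} and \eqref{eq:plus}, the maps
\begin{align*}
(y_1,y_2)&\mapsto(\pi y_1,y_2),\\
(y_1,y_2,u_1)&\mapsto(\pi y_1,\pi y_2,u_1)
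\end{align*}
symmetrize the minus pair and the plus pair. The support condition is inherited term by term. Let $Y_1,Y_2$ have law $W(\cdot|0)$ and let $U$ be a uniform bit, all independent. On input $0$, the output of $W^-$ is distributed as $(\pi^UY_1,\pi^UY_2)$, and that of $W^+$ as $(\pi^UY_1,Y_2,U)$. Substitute these outputs in the formulas for $V^-$ and $V^+$, and use $V(\pi^uy|x)=V(y|x\oplus u)$. For either value of $U$, the likelihood ratios are those in \eqref{eq:rec}, with $L_j=L(Y_j)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:S}]
For $L\ge0$ we have
\[
\mathbf H(L)\le\frac{2L}{1+L}\le\sqrt L .
\]
This gives $Pe(W,V)\le S(W,V)$ and $S(V)\le Z(V)$. The Cauchy--Schwarz inequality gives $Z(V)\le1$. Write $v_x=V(y|x)$, and sum over the outputs with $v_0+v_1>0$. Then
\[
S(V)=\sum_y\frac{2v_0v_1}{v_0+v_1}\le2\sum_y\min\{v_0,v_1\}=4Pe(V).
\]
Finally,
\[
\E_V[\Delta(1-\Delta)]=\sum_y\frac{2v_0v_1(v_0-v_1)}{(v_0+v_1)^2},
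\]
and this sum vanishes because its terms change sign under $\pi$.
\end{IEEEproof}

\end{document}
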